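\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\alph*)}

\title{Near-Optimality of Local Minimizers in Kruskal and Sammon Scaling with Arbitrary Dissimilarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stress function of multidimensional scaling, a nonsmooth and nonconvex upper-$\mathcal C^2$ function for which descent methods are known to reach stationary points. For Kruskal's and Sammon's weights and arbitrary positive dissimilarities between $n$ objects, we prove that every second-order stationary configuration in $\R^k$ has at most $1+\varepsilon$ times the globally minimal stress in $\R^\ell$, provided that $k\ge C\ell^3\log^7(n\Delta)/\varepsilon$. Here $\Delta$ is the ratio of the largest to the smallest dissimilarity. There is no additive error, and no assumption on the noise or on the conditioning of an optimal configuration. It follows that a constant-stepsize subgradient method attains this guarantee from almost every starting point. We also show that the dimension has to grow polynomially in $1/\varepsilon$. The proof constructs directions of negative curvature by gluing infinitesimal rigid motions over all length scales.
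\end{abstract}

\section{Introduction}

This paper is concerned with the multidimensional scaling problem
\begin{equation}\label{eq:prob}
 \min_{X=(x_1,\dots,x_n)\in(\R^k)^n}\ \varphi(X):=\sum_{i<j}w_{ij}\big(\|x_i-x_j\|-\delta_{ij}\big)^2,
\end{equation}
where $n\ge2$, and the dissimilarities $\delta_{ij}=\delta_{ji}$ and weights $w_{ij}=w_{ji}$ are positive. The dissimilarities need not form a metric. The choice $w_{ij}=1$ gives Kruskal's raw stress \cite{Kruskal}, and $w_{ij}=1/\delta_{ij}$ gives Sammon's stress \cite{Sammon}. We write $\varphi_\ell^*$ for the optimal value of \eqref{eq:prob} in dimension $\ell$.

The stress is upper-$\mathcal C^2$, and \eqref{eq:prob} is one of the applications of the nonmonotone subgradient method of Kanzow and Lehmann \cite{KL}. Their theory, like that of the classical majorization method SMACOF \cite{deLeeuw88}, leads to stationary points. It gives no information about the quality of these points. This is a real concern, since nonglobal local minimizers exist \cite{TrossetMathar}. They disappear in full dimension $k=n-1$, see \cite{GroenenHeiser}, but the problem then has of the order of $n^2$ variables.

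We show that a polylogarithmic dimension already makes all local minimizers competitive with the best low-dimensional configuration. Let $\Delta:=\max\delta_{ij}/\min\delta_{ij}$. For both choices of weights, every local minimizer $X$ in dimension $k$ satisfies
\begin{equation}\label{eq:intro}
 \varphi(X)\le(1+\varepsilon)\,\varphi_\ell^*\qquad\text{whenever}\quad k\ge\frac{C\ell^3\log^7(n\Delta)}{\varepsilon},\quad\varepsilon\in(0,1],
\end{equation}
with an absolute constant $C$. The error is purely relative, so the bound remains informative however well the data can be fitted. It holds for all second-order stationary points and extends to other weights.

Landscape results of a related kind are known for the \emph{squared} stress, a quartic polynomial. For exact Euclidean data in $\R^\ell$ and unit weights, all its second-order stationary points are global minimizers if $k\gtrsim\ell+\sqrt{\ell n}$ \cite{CMRB}. This was improved to $k\ge2(\ell+1)$ in \cite{Criscitiello} and to $k\ge\ell+1$ in \cite{YanZhao}. These results concern a different objective and noiseless data. The closest result that applies to \eqref{eq:prob} itself is due to McRae \cite[Theorem 2]{McRae}. In our notation, it states that a second-order stationary point $X$ in dimension $k\geq 2$ satisfies
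\begin{equation}\label{eq:mcrae}
 \varphi(X)-\varphi(Y)\le\frac1{k-1}\sum_{i<j}w_{ij}\|y_i-y_j-R(x_i-x_j)\|^2
\end{equation}
for all $Y\in(\R^\ell)^n$ and $R\in\R^{\ell\times k}$. This gives an additive error of $\sum w_{ij}\delta_{ij}^2/(k-1)$. It gives a relative error only if the sum in \eqref{eq:mcrae} can be bounded by the stress, and no such bound holds uniformly: flattening a configuration of thickness $t$ typically produces a stress of order $t^4$, while the sum is of order $t^2$. To our knowledge, \eqref{eq:intro} is the first relative error bound for local minimizers of \eqref{eq:prob} that covers arbitrary dissimilarities in a dimension far below $n$.

As in \cite{MMMO,McRaeBoumal,McRae}, we average the second-order condition over Gaussian directions. The new ingredient is the choice of these directions. We compare $X$ with an optimal configuration $Y$ near every point and at every length scale, turn the differences between consecutive scales into infinitesimal rigid motions, and glue these motions together. The use of local rigid fits is inspired by geometric rigidity estimates in elasticity \cite{FJM}. Lipschitz partitions of unity on finite metric spaces appear in \cite{LeeNaor}, and our treatment of products follows the idea of a paraproduct \cite{Bony}.

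Section~\ref{sec:back} collects some properties of the stress and of Procrustes fits. Section~\ref{sec:test} constructs the test directions, and Section~\ref{sec:main} derives \eqref{eq:intro}. In Section~\ref{sec:alg} we obtain a global guarantee for a subgradient method. Section~\ref{sec:lower} gives a lower bound on the dimension, and Section~\ref{sec:final} contains some final remarks.

Notation: We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Logarithms are to base $2$, and $A\lesssim B$ means $A\le CB$ with an absolute constant $C$. Given configurations $X\in(\R^k)^n$ and $Y\in(\R^\ell)^n$, we set
\[
 a_{ij}:=\|x_i-x_j\|,\qquad b_{ij}:=\|y_i-y_j\|,\qquad D_{ij}:=a_{ij}+b_{ij},\qquad q_{ij}:=b_{ij}^2-a_{ij}^2 .
\]

\section{Background Material}\label{sec:back}

\subsection{Basic Properties of the Stress}

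We measure the weights against a power of the dissimilarities.

\begin{assumption}\label{ass}
There are $p\in[0,1]$ and $\kappa\ge1$ with $\kappa^{-1}\delta_{ij}^{-p}\le w_{ij}\le\delta_{ij}^{-p}$ for all $i\ne j$.
\end{assumption}

Kruskal's and Sammon's weights satisfy this with $\kappa=1$. After multiplication by a common factor, which does not affect our results, any positive weights satisfy it with some $\kappa$. For instance, the weights $\delta_{ij}^{-2}$ of Kamada and Kawai \cite{KK} have $p=1$ and $\kappa=\Delta$. Note that $\max w_{ij}\le\kappa\Delta\min w_{ij}$.

\begin{definition}
A configuration $X$ is \emph{second-order stationary} if its points are distinct, $\nabla\varphi(X)=0$ and $\nabla^2\varphi(X)$ is positive semidefinite.
\end{definition}

With $\omega_{ij}:=\delta_{ij}/a_{ij}-1$, the last two conditions say that
\begin{align}
 \sum_{i<j}w_{ij}\omega_{ij}\ip{x_i-x_j}{v_i-v_j}&=0,\label{eq:first}\\
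 \sum_{i<j}w_{ij}\omega_{ij}\|u_i-u_j\|^2&\le\sum_{i<j}w_{ij}\frac{\delta_{ij}}{a_{ij}^3}\ip{x_i-x_j}{u_i-u_j}^2\label{eq:second}
\end{align}
for all $u_1,\dots,u_n,v_1,\dots,v_n\in\R^k$. Since $\varphi$ is coercive modulo translations, global minimizers exist in every dimension. Part (a) of the next result is due to de Leeuw \cite{deLeeuw84}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, the following statements hold in every dimension.
\begin{enumerate}
\item Every local minimizer is second-order stationary.
\item Every global minimizer satisfies $a_{ij}\ge\delta_{ij}/(2n\kappa\Delta)$ for all $i\neq j$.
\item Every second-order stationary point satisfies $\max a_{ij}\le n\sqrt{\kappa\Delta}\,\max\delta_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\ne j$, let $W:=\sum_{j'\ne i}w_{ij'}$, and let $e$ be a unit vector with $x_i-x_j=a_{ij}e$. Replace $x_i$ by $x_i\pm he$ with $h>0$. By convexity of the norm, the mean of the two resulting values of $\varphi$ is at most
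\[
 \varphi(X)+Wh^2-2w_{ij}\delta_{ij}\max\{h-a_{ij},0\}.
\]
If $a_{ij}=0$, this is smaller than $\varphi(X)$ for small $h$, which proves (a). At a global minimizer, the choice $h=w_{ij}\delta_{ij}/W$ gives $a_{ij}\ge h/2$, which proves (b). Finally, \eqref{eq:first} with $v_i=x_i$ reads $\sum w_{ij}a_{ij}^2=\sum w_{ij}\delta_{ij}a_{ij}$. Hence $\sum w_{ij}a_{ij}^2\le\sum w_{ij}\delta_{ij}^2$, and (c) follows.
\end{proof}

\subsection{Essentials about Procrustes Fits}

Let $k\ge\ell$. By an \emph{isometry} we mean a map $g(y)=Fy+c$ from $\R^\ell$ to $\R^k$ with $F^TF=I_\ell$. Its \emph{error} at the index $i$ is $e_g(i):=\|x_i-g(y_i)\|$. The triangle inequality gives
\begin{equation}\label{eq:lip}
 |e_g(i)-e_g(j)|\le D_{ij}.
\end{equation}
We use the Powers--St{\o}rmer inequality \cite{PS}, according to which $\|G^{1/2}-H^{1/2}\|_F^2\le\|G-H\|_*$ for positive semidefinite matrices $G$ and $H$.

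\begin{lemma}\label{lem:proc}
For all $\nu_1,\dots,\nu_n>0$ there is an isometry $g$ with
\[
 \Big(\sum_j\nu_je_g(j)^2\Big)^2\le3\ell\sum_{i,j}\nu_i\nu_jq_{ij}^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\sum\nu_jx_j=0$ and $\sum\nu_jy_j=0$. Let $G_X$ and $G_Y$ be the Gram matrices of the vectors $\sqrt{\nu_j}x_j$ and $\sqrt{\nu_j}y_j$, and put $M:=G_Y-G_X$. The singular value decomposition yields
\[
 \min_g\sum_j\nu_je_g(j)^2=\tr G_X+\tr G_Y-2\|G_X^{1/2}G_Y^{1/2}\|_*\le\|G_X^{1/2}-G_Y^{1/2}\|_F^2\le\|M\|_* .
\]
As $M$ has at most $\ell$ positive eigenvalues, $\|M\|_*\le2\sqrt\ell\,\|M\|_F+|\tr M|$. Let $Q_{ij}:=\sqrt{\nu_i\nu_j}\,q_{ij}$, let $u$ be the unit vector proportional to $(\sqrt{\nu_j})_j$, and let $\Pi:=I-uu^T$. Then $M=-\frac12\Pi Q\Pi$. Since $Q$ has zero diagonal, $\tr M=\frac12u^TQu$. Thus $\|M\|_*\le(\sqrt\ell+\frac12)\|Q\|_F$, which implies the claim.
\end{proof}

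\section{Construction of Test Directions}\label{sec:test}

This section is purely geometric and involves neither dissimilarities nor stationarity. We fix $\gamma\in[2,3]$, dimensions $k\ge\ell$, and configurations $X\in(\R^k)^n$ and $Y\in(\R^\ell)^n$, where the points of $Y$ are distinct. Then $D$ is a metric on the index set. We measure arrays $(c_{ij})_{i\ne j}$ in the norm
\[
 \|c\|_D^2:=\sum_{i\ne j}c_{ij}^2D_{ij}^{-\gamma}.
\]
Our aim is a random displacement of $X$ whose second-order effect on the squared distances is essentially $kq$, whereas its first-order effect is bounded independently of $k$.

We use the scales and kernels
\[
 t_s:=\frac{2^s}{n}\min_{i\ne j}D_{ij},\qquad K_s(i,j):=(t_s+D_{ij})^{-\gamma},\qquad s=0,\dots,J,
\]
where $J$ is the smallest integer with $t_J\ge\max D_{ij}$. Note that $J\ge\log n\ge1$.

\subsection{Local Isometric Fits}

Let $\lambda_s(i)>0$ be the smallest number such that
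\begin{equation}\label{eq:lev}
 f(y_i)^2\le\lambda_s(i)\sum_jK_s(i,j)f(y_j)^2\qquad\text{for all affine }f:\R^\ell\to\R .
\end{equation}
It exists because $K_s(i,i)>0$. The inequality extends coordinatewise to vector-valued affine maps. The following estimate is the reason why the conditioning of $Y$ does not enter our results.

\begin{lemma}\label{lem:kernel}
For all $s,j,j'$ we have $\sum_i\lambda_s(i)K_s(i,j)K_s(i,j')\lesssim\ell J\,K_s(j,j')$.
\end{lemma}

\begin{proof}
Since $t_s+D_{jj'}\le2\max\{t_s+D_{ij},t_s+D_{ij'}\}$, we have
\[
 K_s(i,j)K_s(i,j')\le8K_s(j,j')\big(K_s(i,j)+K_s(i,j')\big).
\]
It therefore suffices to show $\sum_i\lambda_s(i)K_s(i,j)\lesssim\ell J$. The indices are covered by at most $J+2$ shells $I=\{i\mid\rho\le t_s+D_{ij}<2\rho\}$ with $\rho=t_s,2t_s,4t_s,\dots$. For $i,i'\in I$ we have $K_s(i,i')\ge(4\rho)^{-\gamma}$. Let $\pi_i$ be the diagonal entries of the orthogonal projector of $\R^I$ onto the subspace $\{(f(y_i))_{i\in I}\mid f\text{ affine}\}$. Then $\lambda_s(i)\le(4\rho)^\gamma\pi_i$ and $\sum_{i\in I}\pi_i\le\ell+1$. As $K_s(i,j)\le\rho^{-\gamma}$ on $I$, each shell contributes at most $64(\ell+1)$.
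\end{proof}

For every index $z$ and every $s$, choose an isometry $g_{z,s}$ that minimizes $\sum_jK_s(z,j)e_g(j)^2$ subject to $e_g(z)\le10t_s$. For $s=0$, we afterwards translate this isometry so that its error at $z$ vanishes. Since $\sum_jK_0(z,j)\le2K_0(z,z)$, the translation increases the minimized sum by a factor of at most $6$.

We call the fit $g_{z,s'}$ \emph{close to} $(i,s)$ if $|s'-s|\le1$ and $D_{zi}\le4t_s$. Define
\begin{align*}
 h_s(i)&:=\max\{e_g(i)\mid g\text{ is a fit close to }(i,s)\},\\
 \theta_s(i)&:=\min\Big\{\sum_jK_s(i,j)e_g(j)^2\ \Big|\ g\text{ is an isometry with }e_g(i)\le t_s\Big\}.
\end{align*}
Observe that $\theta_s(i)$ is nonincreasing in $s$.

\begin{lemma}\label{lem:fits}
The following statements hold for all $i$ and $s$.
\begin{enumerate}
\item $h_s(i)\lesssim t_s$, and $\sum_jK_s(i,j)e_g(j)^2\lesssim\theta_s(i)$ for every fit $g$ close to $(i,s)$.
\item $h_s(i)^2\lesssim e_{g'}(i)^2+\lambda_s(i)\sum_jK_s(i,j)e_{g'}(j)^2$ for every isometry $g'$.
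\item $\sum_jK_s(i,j)h_s(j)^2\lesssim\ell J\,\theta_s(i)$.
\item $\sum_j\theta_s(j)h_s(j)^2\lesssim\ell^2J\,\|q\|_D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g=g_{z,s'}$ be close to $(i,s)$. By \eqref{eq:lip}, $e_g(i)\le24t_s$. Again by \eqref{eq:lip}, every isometry with error at most $t_s$ at $i$ has error at most $5t_s\le10t_{s'}$ at $z$, so it competes in the definition of $g$. The claim follows because $K_{s'}(z,\cdot)$ and $K_s(i,\cdot)$ agree up to an absolute factor.

(b) If $e_{g'}(i)>t_s$, this follows from (a). Otherwise $\theta_s(i)\le N:=\sum_jK_s(i,j)e_{g'}(j)^2$. For a fit $g$ close to $(i,s)$, part (a) gives $\sum_jK_s(i,j)\|g(y_j)-g'(y_j)\|^2\lesssim N$. Hence $\|g(y_i)-g'(y_i)\|^2\lesssim\lambda_s(i)N$ by \eqref{eq:lev}, and (b) follows.

(c) Let $g'$ attain $\theta_s(i)$. Applying (b) at each $j$ and then Lemma~\ref{lem:kernel}, we get
\[
 \sum_jK_s(i,j)h_s(j)^2\lesssim\theta_s(i)+\sum_{j'}e_{g'}(j')^2\sum_j\lambda_s(j)K_s(j,i)K_s(j,j')\lesssim\ell J\,\theta_s(i).
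\]

(d) Fix $i$, abbreviate $\nu_j:=K_s(i,j)$ and $\lambda:=\lambda_s(i)$, and put
\[
 E_i:=\sum_j\nu_jq_{ij}^2+\lambda\sum_{j,j'}\nu_j\nu_{j'}q_{jj'}^2,\qquad\mu:=\max\{1/\lambda,\ 6\ell E_i/t_s^4\}.
\]
We apply Lemma~\ref{lem:proc} after increasing the weight $\nu_i$ by $\mu$. Since $q_{ii}=0$ and $\mu\lambda\ge1$, we obtain an isometry $g'$ with
\[
 N:=\mu\,e_{g'}(i)^2+\sum_j\nu_je_{g'}(j)^2\le\sqrt{6\ell\mu E_i}.
\]
In particular, $e_{g'}(i)^2\le\sqrt{6\ell E_i/\mu}\le t_s^2$, so that $\theta_s(i)\le N$. If $\mu=1/\lambda$, then (b) gives $h_s(i)^2\lesssim\lambda N$, and hence $\theta_s(i)h_s(i)^2\lesssim\lambda N^2\le6\ell E_i$. Otherwise $\theta_s(i)\le6\ell E_i/t_s^2$, and (a) again gives $\theta_s(i)h_s(i)^2\lesssim\ell E_i$. Finally, Lemma~\ref{lem:kernel} and $K_s(j,j')\le D_{jj'}^{-\gamma}$ yield $\sum_iE_i\lesssim\ell J\|q\|_D^2$.
\end{proof}

\subsection{Adapted Partitions of Unity}

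The fits will be glued by partitions of unity. For Kruskal's weights, where $\gamma=2$, Lipschitz partitions are sufficient. For $\gamma>2$, we must also keep them constant on small clusters that carry much of the fitting error. This is the purpose of part (c) below.

\begin{lemma}\label{lem:part}
For every $s$ there are functions $\chi_{z,s}\ge0$ on the index set, $z=1,\dots,n$, with $\sum_z\chi_{z,s}\equiv1$ and the following properties, where $\varrho_s(i,j):=\sum_z|\chi_{z,s}(i)-\chi_{z,s}(j)|$.
\begin{enumerate}
\item If $\chi_{z,s}(i)>0$, then $D_{zi}\le t_s$. Moreover, $\chi_{1,J}\equiv1$.
\item $\varrho_s(i,j)\lesssim JD_{ij}/t_s$ for all $i,j$.
\item $\displaystyle\sum_{j:\,0<D_{ij}\le t_s}\varrho_s(i,j)^2h_s(j)^2D_{ij}^{-\gamma}\lesssim J^3\sum_jK_s(i,j)h_s(j)^2$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s=J$ take $\chi_{1,J}\equiv1$. Let $s<J$ and $t:=t_s$. For each $z$, let $\mu_z$ be the measure on $\R$ that places the mass $h_s(j)^2$ at $D_{zj}$ for every $j$ with $D_{zj}\le3t$, and let $M_z$ be its total mass. Define the set of good radii
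\[
 \mathcal G_z:=\big\{\bar\rho\in[0,t]\ \big|\ \mu_z([\bar\rho-\eta,\bar\rho+\eta])\le12M_z\eta/t\text{ for all }\eta>0\big\}.
\]
The Hardy--Littlewood maximal function of a finite measure of mass $M$ on $\R$ exceeds $\lambda>0$ on a set of length at most $3M/\lambda$ \cite[Theorem 7.4]{Rudin}. Hence $\mathcal G_z$ has length $|\mathcal G_z|\ge t/2$. With $m:=\lceil\log n\rceil\le J$, put
\[
 A_z(i):=\max\Big\{0,\ 1-\frac2t\big|\mathcal G_z\cap[0,D_{zi}]\big|\Big\},\qquad\chi_{z,s}(i):=\frac{A_z(i)^m}{\sum_{z'}A_{z'}(i)^m}.
\]
We have $A_i(i)=1$, and $A_z(i)=0$ if $D_{zi}\ge t$. This proves (a).

The vectors $A(i)=(A_z(i))_z$ satisfy $\|A(i)\|_m\ge1$ and $\|A(i)-A(j)\|_m\le2n^{1/m}D_{ij}/t\le4D_{ij}/t$. After normalization in the $m$-norm, their distance is thus at most $8D_{ij}/t$. For nonnegative unit vectors $\xi,\xi'$ in this norm, H\"older's inequality gives $\sum_z|\xi_z^m-\xi_z'^{\,m}|\le2m\|\xi-\xi'\|_m$. This proves (b).

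For (c), split the sum into at most $J$ shells $\rho/2<D_{ij}\le\rho$ with $\rho\le t$. Suppose that such a shell contains some $j$ with $\varrho_s(i,j)>0$. Then $A_z(i)\ne A_z(j)$ for some $z$, so a radius $\bar\rho\in\mathcal G_z$ lies between $D_{zi}$ and $D_{zj}$. Thus $D_{zi}\le2t$, and every $j'$ with $D_{ij'}\le\rho$ satisfies $|D_{zj'}-\bar\rho|\le2\rho$ and $D_{zj'}\le3t$. Consequently,
\[
 \sum_{j':\,D_{ij'}\le\rho}h_s(j')^2\le\frac{24\rho}{t}M_z\le\frac{24\rho}t\sum_{j':\,D_{ij'}\le5t}h_s(j')^2\lesssim\rho\,t^{\gamma-1}\sum_{j'}K_s(i,j')h_s(j')^2 .
\]
By (b), the contribution of the shell is $\lesssim J^2(\rho/t)^{3-\gamma}\sum_{j'}K_s(i,j')h_s(j')^2$. Since $\gamma\le3$, summation over the shells gives (c).
\end{proof}

\subsection{Gluing Infinitesimal Rigid Motions}

A \emph{patch of level} $s\in\{0,\dots,J-1\}$ is a triple $B=(s,z,z')$, and $\mathcal B_s$ denotes the set of these patches. Its two fits are $g:=g_{z,s}$ and $g':=g_{z',s+1}$, say $g(y)=Fy+c$ and $g'(y)=F'y+c'$. We define
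\begin{align*}
 \chi_B&:=\chi_{z,s}\,\chi_{z',s+1},& H_B(j)&:=e_g(j)+e_{g'}(j),\\
 M_B&:=(F-F')^T,&\alpha_B(x)&:=F^T(x-c)-F'^T(x-c'),\\
 P_B&:=I-FF^T,&\beta_B(x)&:=P_B(x-c).
\end{align*}
The affine maps $\alpha_B$ and $\beta_B$ have the linear parts $M_B$ and $P_B$, with $\|M_B\|\le2$. Since $F^T(x_j-c)-y_j=F^T(x_j-g(y_j))$ and $P_BF=0$, we have
\begin{equation}\label{eq:ab}
 \|\alpha_B(x_j)\|\le H_B(j),\qquad\|\beta_B(x_j)\|\le H_B(j).
\end{equation}
The functions $\chi_B$, $B\in\mathcal B_s$, sum to one, and
\begin{equation}\label{eq:chiB}
 \sum_{B\in\mathcal B_s}|\chi_B(i)-\chi_B(j)|\le\varrho_s(i,j)+\varrho_{s+1}(i,j)\lesssim JD_{ij}/t_s .
\end{equation}
If $\chi_B(i)>0$, then both fits of $B$ are close to $(i,s)$. In that case
\begin{equation}\label{eq:HB}
 H_B(i)\le2h_s(i)\lesssim t_s\qquad\text{and}\qquad H_B(j)\lesssim t_s+D_{ij}\quad\text{for all }j .
\end{equation}
All gluing errors will be expressed through the quantities
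\[
 G_s(i,j):=\sum_{B\in\mathcal B_s}|\chi_B(i)-\chi_B(j)|\,H_B(j),\qquad W^{s',s}_{ij}:=h_{s'}(i)G_s(i,j)+h_{s'}(j)G_s(j,i).
\]

\begin{lemma}\label{lem:G}
For $s'\le s<J$ we have $G_s(i,j)\lesssim JD_{ij}$ and $\|W^{s',s}\|_D^2\lesssim\ell^3J^5\|q\|_D^2$.
\end{lemma}

\begin{proof}
Let $D_{ij}\le t_s$. The fits of every patch that contributes to $G_s(i,j)$ are then close to both $(j,s)$ and $(j,s+1)$. By \eqref{eq:chiB},
\begin{equation}\label{eq:near}
 G_s(i,j)\le2\varrho_s(i,j)h_s(j)+2\varrho_{s+1}(i,j)h_{s+1}(j)\lesssim JD_{ij}.
\end{equation}
For $D_{ij}>t_s$, we use \eqref{eq:HB} to get
\begin{equation}\label{eq:far}
 G_s(i,j)\le\sum_{B\in\mathcal B_s}\chi_B(i)H_B(j)+2h_s(j)\lesssim D_{ij}.
\end{equation}
This proves the first claim. Next, we show that
\begin{equation}\label{eq:Gsum}
 \sum_{j\ne i}G_s(i,j)^2D_{ij}^{-\gamma}\lesssim\ell J^4\theta_s(i).
\end{equation}
For the terms with $D_{ij}\le t_s$, this follows from the first inequality in \eqref{eq:near}, Lemma~\ref{lem:part}(c), Lemma~\ref{lem:fits}(c) and $\theta_{s+1}\le\theta_s$. For the other terms we have $D_{ij}^{-\gamma}\le8K_s(i,j)$. By the first inequality in \eqref{eq:far}, Jensen's inequality and Lemma~\ref{lem:fits}(a),(c), their sum is
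\[
 \lesssim\sum_{B\in\mathcal B_s}\chi_B(i)\sum_jK_s(i,j)H_B(j)^2+\sum_jK_s(i,j)h_s(j)^2\lesssim\ell J\,\theta_s(i).
\]
Finally, \eqref{eq:Gsum} and $\theta_s\le\theta_{s'}$ give $\|W^{s',s}\|_D^2\lesssim\ell J^4\sum_i\theta_{s'}(i)h_{s'}(i)^2$, and Lemma~\ref{lem:fits}(d) completes the proof.
\end{proof}

We can now state the main result of this section. None of its four estimates depends on $k$.

\begin{theorem}\label{thm:test}
There are jointly Gaussian random vectors $u_1,\dots,u_n\in\R^k$, vectors $v_1,\dots,v_n\in\R^k$ and numbers $r_{ij}$ such that
\begin{equation}\label{eq:moment}
 \E\|u_i-u_j\|^2=k\,q_{ij}+\ip{x_i-x_j}{v_i-v_j}+r_{ij}\qquad(i\ne j).
\end{equation}
Moreover, with $S_{ij}:=(\E\ip{x_i-x_j}{u_i-u_j}^2)^{1/2}$, we have
\begin{align}
 \|S\|_D^2&\lesssim\ell^3J^7\|q\|_D^2,&S_{ij}&\lesssim J^2a_{ij}D_{ij},\label{eq:S}\\
 \|r\|_D^2&\lesssim\ell^5J^9\|q\|_D^2,&|r_{ij}|&\lesssim\ell J^4D_{ij}^2.\label{eq:r}
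\end{align}
\end{theorem}

\begin{proof}
Let $A\in\R^{k\times\ell}$ have independent standard normal entries. Summing over the patches of all levels, we define
\[
 R_B(x):=P_BA\,\alpha_B(x)-M_B^TA^T\beta_B(x),\qquad u_i:=\sum_B\chi_B(i)R_B(x_i).
\]

\emph{Step 1: The first-order effect.} The linear part $P_BAM_B-M_B^TA^TP_B$ of $R_B$ is skew-symmetric, so $R_B$ is an infinitesimal rigid motion. Thus $\ip{x_i-x_j}{R_B(x_i)-R_B(x_j)}=0$, and
\[
 \ip{x_i-x_j}{u_i-u_j}=\sum_B\big(\chi_B(i)-\chi_B(j)\big)\ip{x_i-x_j}{R_B(x_i)}.
\]
We have the two representations
\begin{align*}
 \ip{x_i-x_j}{R_B(x_i)}&=\ip{P_B(x_i-x_j)}{A\alpha_B(x_i)}-\ip{\beta_B(x_i)}{AM_B(x_i-x_j)}\\
 &=\ip{\beta_B(x_i)}{A\alpha_B(x_j)}-\ip{\beta_B(x_j)}{A\alpha_B(x_i)}.
\end{align*}
Since $\E\ip{\beta}{A\alpha}^2=\|\alpha\|^2\|\beta\|^2$, it follows from \eqref{eq:ab} that this random variable has $L^2$-norm at most $3a_{ij}H_B(i)$ and also at most $2H_B(i)H_B(j)$. A patch contributes only if $\chi_B(i)>0$ or $\chi_B(j)>0$. Minkowski's inequality and \eqref{eq:HB} therefore give
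\[
 S_{ij}\le3a_{ij}\sum_{s<J}G_s(j,i)\qquad\text{and}\qquad S_{ij}\le4\sum_{s<J}W^{s,s}_{ij}.
\]
Now \eqref{eq:S} follows from Lemma~\ref{lem:G}.

\emph{Step 2: The leading term.} We call an array \emph{trivial} if it has the form $\ip{x_i-x_j}{v_i-v_j}$. These arrays form a linear space. Let $\tilde y_i:=\sum_B\chi_B(i)\alpha_B(x_i)$. This sum telescopes over the levels. At the finest level, Lemma~\ref{lem:part}(a) forces $\chi_{i,0}(i)=1$, and $g_{i,0}(y_i)=x_i$. At the coarsest level, only $g_{1,J}(y)=F_*y+c_*$ is used. Hence $\tilde y_i=y_i-F_*^T(x_i-c_*)$. It follows that the array $\|\tilde y_i-\tilde y_j\|^2-q_{ij}$ is trivial, with $v_i=x_i-2F_*y_i+F_*F_*^Tx_i$. It remains to examine $\E\|u_i-u_j\|^2-k\|\tilde y_i-\tilde y_j\|^2$.

\emph{Step 3: Interaction of two patches.} For patches $B$ and $B'$, define
\[
 \Gamma_{BB'}(x,x'):=\E\ip{R_B(x)}{R_{B'}(x')}-k\ip{\alpha_B(x)}{\alpha_{B'}(x')}.
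\]
We use $\E[A^TZA]=\tr(Z)I$, $\E[AZA^T]=\tr(Z)I$ and $\E[A^TZA^T]=Z^T$ for matrices $Z$ of the appropriate sizes. They give
\begin{align*}
 \Gamma_{BB'}(x,x')={}&\big(\tr(P_BP_{B'})-k\big)\ip{\alpha_B(x)}{\alpha_{B'}(x')}+\tr(M_BM_{B'}^T)\ip{\beta_B(x)}{\beta_{B'}(x')}\\
 &-\ip{\alpha_B(x)}{M_{B'}P_B\beta_{B'}(x')}-\ip{M_BP_{B'}\beta_B(x)}{\alpha_{B'}(x')}.
\end{align*}
Here $|\tr(P_BP_{B'})-k|\le2\ell$ and $|\tr(M_BM_{B'}^T)|\le4\ell$. Write $\Gamma^{ij}:=\Gamma_{BB'}(x_i,x_j)$. By \eqref{eq:ab}, and by comparing both $\Gamma^{ij}$ and $\Gamma^{ji}$ with $\Gamma^{ii}$, we obtain
\begin{equation}\label{eq:Gamma}
 |\Gamma^{ij}|\lesssim\ell H_B(i)H_{B'}(j),\qquad|\Gamma^{ji}-\Gamma^{ij}|\lesssim\ell a_{ij}\big(H_B(i)+H_{B'}(i)\big).
\end{equation}
Expanding the squares shows that $\E\|u_i-u_j\|^2-k\|\tilde y_i-\tilde y_j\|^2=\sum_{B,B'}T_{BB'}(i,j)$, where
\[
 T_{BB'}(i,j):=\chi_B(i)\chi_{B'}(i)\Gamma^{ii}+\chi_B(j)\chi_{B'}(j)\Gamma^{jj}-\chi_B(i)\chi_{B'}(j)\Gamma^{ij}-\chi_B(j)\chi_{B'}(i)\Gamma^{ji}.
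\]
Replace $\Gamma^{ii}$ by $\Gamma^{ji}$ in the first term and $\Gamma^{jj}$ by $\Gamma^{ij}$ in the second. Since $\Gamma_{BB'}$ is affine in its first argument, this changes $T_{BB'}$ by a trivial array, namely the one with $v_i=\chi_B(i)\chi_{B'}(i)\nabla_1\Gamma_{BB'}(\cdot,x_i)$. The result is
\begin{equation}\label{eq:comm}
 \big(\chi_B(i)-\chi_B(j)\big)\big[\chi_{B'}(i)\Gamma^{ji}-\chi_{B'}(j)\Gamma^{ij}\big].
\end{equation}
Because $T_{BB'}=T_{B'B}$, we may always let $B$ be the patch of the higher level. For $s'\le s$, let $r^{s',s}_{ij}$ be the sum of \eqref{eq:comm} over $B\in\mathcal B_s$ and $B'\in\mathcal B_{s'}$. Together with Step 2, this proves \eqref{eq:moment} with
\[
 r:=\sum_sr^{s,s}+2\sum_{s'<s}r^{s',s}.
\]

\emph{Step 4: The remainder.} By \eqref{eq:Gamma} and \eqref{eq:HB}, we have $|r^{s',s}_{ij}|\lesssim\ell W_{ij}^{s',s}$. Summing over the levels and using Lemma~\ref{lem:G} gives the first estimate in \eqref{eq:r}. For the second one, it suffices to show $|r_{ij}^{s',s}|\lesssim\ell J^2D_{ij}^2$.

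If $D_{ij}>t_s$, this follows from $W_{ij}^{s',s}\lesssim t_{s'}JD_{ij}$. Let $D_{ij}\le t_s$. By \eqref{eq:HB}, the values of $H_B$ and $H_{B'}$ at $i$ and $j$ are $\lesssim t_s$ for all contributing patches. The bracket in \eqref{eq:comm} equals
\[
 \big(\chi_{B'}(i)-\chi_{B'}(j)\big)\Gamma^{ji}+\chi_{B'}(j)\big(\Gamma^{ji}-\Gamma^{ij}\big).
\]
By \eqref{eq:Gamma} and Lemma~\ref{lem:G}, its absolute values, summed over $B'\in\mathcal B_{s'}$, are
\[
 \lesssim\ell t_sG_{s'}(j,i)+\ell t_sD_{ij}\lesssim\ell Jt_sD_{ij}.
\]
Summation over $B\in\mathcal B_s$ with the help of \eqref{eq:chiB} gives the desired bound.
\end{proof}

\section{Near-Optimality of Second-Order Stationary Points}\label{sec:main}

We now insert these directions into the second-order condition.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, let $\ell\ge1$ and $\varepsilon\in(0,1]$, and suppose that
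\begin{equation}\label{eq:dim}
 k\ge\frac{C\kappa\ell^3\log^7(n\kappa\Delta)}{\varepsilon}.
\end{equation}
Then every second-order stationary point $X\in(\R^k)^n$ of $\varphi$, and in particular every local minimizer, satisfies $\varphi(X)\le(1+\varepsilon)\varphi_\ell^*$.
\end{theorem}

\begin{proof}
Let $Y$ be a global minimizer in dimension $\ell$, and apply Theorem~\ref{thm:test} with $\gamma:=2+p$. By Lemma~\ref{lem:basic}, the points of $Y$ are distinct, and
\[
 \frac{\max D_{ij}}{\min_{i\ne j} D_{ij}}\le4n^2\kappa^{3/2}\Delta^{5/2}.
\]
Hence $J\lesssim L:=\log(n\kappa\Delta)$. We omit the indices $ij$ and sum over $i<j$. Put
\[
 \Sigma:=\varphi(X)+\varphi(Y),\qquad T:=\sum w\,\frac\delta a\,(a-b)^2\ge0 .
\]
The identity $\omega q=(a-\delta)^2-(b-\delta)^2+\frac\delta a(a-b)^2$ gives $\sum w\omega q=\varphi(X)-\varphi(Y)+T$. We take expectations in \eqref{eq:second} and insert \eqref{eq:moment}. The term containing the vectors $v_i$ vanishes by \eqref{eq:first}, so
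\begin{equation}\label{eq:master}
 k\big(\varphi(X)-\varphi(Y)+T\big)\le\sum w\Big(|\omega||r|+\frac{\delta}{a^3}S^2\Big).
\end{equation}

Next we verify that
\begin{equation}\label{eq:qbound}
 \|q\|_D^2=2\sum(a-b)^2D^{-p}\lesssim\kappa\Sigma .
\end{equation}
If $\delta\le2D$, then $D^{-p}\le2\kappa w$, and we use $(a-b)^2\le2(a-\delta)^2+2(b-\delta)^2$. If $\delta>2D$, then $(a-b)^2D^{-p}\le\delta^{2-p}\le4\kappa w(a-\delta)^2$. This proves \eqref{eq:qbound}. We now split the right-hand side of \eqref{eq:master} into two parts.

\emph{Case 1: Pairs with $a,b\in[\delta/2,2\delta]$.} Here $a$, $\delta$ and $D$ agree up to absolute factors, and $w\lesssim D^{-p}$. Hence
\[
 w|\omega||r|\lesssim\sqrt w\,|a-\delta|\cdot|r|D^{-\gamma/2},\qquad w\delta S^2/a^3\lesssim S^2D^{-\gamma}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:S}, \eqref{eq:r} and \eqref{eq:qbound}, these pairs contribute
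\[
 \lesssim\sqrt{\varphi(X)}\,\|r\|_D+\|S\|_D^2\lesssim\kappa\ell^3L^7\Sigma .
\]

\emph{Case 2: All other pairs.} Here $|a-\delta|\ge\delta/2$ or $|b-\delta|\ge\delta/2$, which implies $\delta^2+D^2\lesssim(a-\delta)^2+(b-\delta)^2$. By the pointwise estimates in \eqref{eq:S} and \eqref{eq:r}, the summand in \eqref{eq:master} is $\lesssim\ell L^4w(1+\delta/a)D^2$. Since $D^2\le8a^2+2(a-b)^2$, we have
\[
 \Big(1+\frac\delta a\Big)D^2\lesssim\delta^2+D^2+\frac\delta a(a-b)^2 .
\]
These pairs therefore contribute $\lesssim\ell L^4(\Sigma+T)$.

Altogether, \eqref{eq:master} yields
\[
 \varphi(X)-\varphi(Y)+T\le\eta\big(\varphi(X)+\varphi(Y)+T\big)\qquad\text{with}\quad\eta\lesssim\kappa\ell^3L^7/k .
\]
If $C$ is large enough, we may take $\eta=\varepsilon/3$. Then $(1-\eta)\varphi(X)\le(1+\eta)\varphi(Y)$, and $(1+\eta)/(1-\eta)\le1+\varepsilon$ completes the proof.
\end{proof}

Since there is no additive term, local minimizers recover an underlying configuration up to the level of the noise, however small this level is.

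\begin{corollary}
Let Assumption~\ref{ass} hold, let $\delta_{ij}=\|y_i-y_j\|+\xi_{ij}$ with arbitrary $Y\in(\R^\ell)^n$ and $\xi_{ij}\in\R$, and let $k$ satisfy \eqref{eq:dim} with $\varepsilon=1$. Then every second-order stationary point $X\in(\R^k)^n$ satisfies
\[
 \sum_{i<j}w_{ij}\big(\|x_i-x_j\|-\|y_i-y_j\|\big)^2\le6\sum_{i<j}w_{ij}\xi_{ij}^2 .
\]
\end{corollary}

\begin{proof}
The left-hand side is at most $(\sqrt{\varphi(X)}+\sqrt{\varphi(Y)})^2$. Now use $\varphi(X)\le2\varphi(Y)$ and $\varphi(Y)=\sum w_{ij}\xi_{ij}^2$.
\end{proof}

\section{Descent Method and Global Convergence}\label{sec:alg}

Let $\mathcal E$ be the space of configurations in $(\R^k)^n$ with $\sum_ix_i=0$, equipped with the inner product $\ip X{X'}_w:=\sum_{i<j}w_{ij}\ip{x_i-x_j}{x_i'-x_j'}$. Gradients and Hessians in this section refer to this inner product. On $\mathcal E$ we have
\[
 \varphi(X)=\sum_{i<j}w_{ij}\delta_{ij}^2+\|X\|_w^2-2\rho(X),\qquad\rho(X):=\sum_{i<j}w_{ij}\delta_{ij}a_{ij},
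\]
where $\rho$ is convex. For $\tau\in(0,1)$ we consider the iteration
\begin{equation}\label{eq:iter}
 X^{m+1}:=X^m+\tau d^m,\qquad d^m\in-\tfrac12\partial\varphi(X^m),
\end{equation}
with the limiting subdifferential $\partial\varphi$. This is an under-relaxed form of SMACOF. Convexity of $\rho$ gives
\begin{equation}\label{eq:descent}
 \varphi(X^{m+1})\le\varphi(X^m)-\tau(2-\tau)\|d^m\|_w^2 .
\end{equation}
Hence \eqref{eq:iter} is also the nonmonotone subgradient method \cite[Algorithm 3.3]{KL} with direction $d^m$, constant trial stepsize $\tau$ and Armijo parameter at most $1/2$: its linesearch always accepts the trial step.

\begin{theorem}\label{thm:alg}
Let $k\ge2$ and $\tau\in(0,1)$. For almost every $X^0\in\mathcal E$, the sequence \eqref{eq:iter} converges to a second-order stationary point $\bar X$. In particular, $\varphi(\bar X)\le(1+\varepsilon)\varphi_\ell^*$ under the assumptions of Theorem~\ref{thm:main}.
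\end{theorem}

\begin{proof}
By \eqref{eq:descent} and coercivity, the sequence is bounded. The function $\varphi$ is semialgebraic and thus has the Kurdyka--{\L}ojasiewicz property \cite{BDL}. According to \cite[Theorem 4.4]{KL}, the iterates of the above method converge whenever they have an accumulation point with this property. So the sequence has a limit $\bar X$.

Let $\Omega\subset\mathcal E$ be the open set of configurations with distinct points. Its complement is a null set. On $\Omega$, the iteration is given by the smooth map $\mathcal T:=(1-\tau)\,\mathrm{id}+\tau\nabla\rho$. Monotonicity of $\nabla\rho$ implies $\|\mathcal T(X)-\mathcal T(X')\|_w\ge(1-\tau)\|X-X'\|_w$. Thus $\mathcal T$ is injective, and preimages of null sets are null. In particular, almost every sequence stays in $\Omega$. Moreover, the derivative $\mathcal T'(X)$ is self-adjoint with all eigenvalues at least $1-\tau$.

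Suppose that a possible limit $\bar X$ is not second-order stationary. We claim that it has a neighborhood $U$ such that
\[
 N_U:=\{X\mid\mathcal T^m(X)\in U\cap\Omega\text{ for all }m\ge0\}
\]
is a null set. If $\bar X\in\Omega$, then $\bar X$ is a fixed point of the local diffeomorphism $\mathcal T$, and $\mathcal T'(\bar X)=I-\frac\tau2\nabla^2\varphi(\bar X)$ has an eigenvalue larger than one. The claim then follows from the center-stable manifold theorem \cite[Theorem III.7]{Shub}, as in \cite{LeeEtAl}.

If $\bar X\notin\Omega$, then $\bar x_i=\bar x_j$ for some $i\ne j$. For $X\in\Omega$, displace $x_i$ by a unit vector orthogonal to $x_i-x_j$, and recenter. This direction shows that $\nabla^2\rho(X)$ has an eigenvalue of size at least $w_{ij}\delta_{ij}/(a_{ij}\sum_{j'\ne i}w_{ij'})$, which tends to infinity as $X\to\bar X$. Hence $\det\mathcal T'\ge2$ on $U\cap\Omega$ for a small ball $U$ around $\bar X$. Since $\mathcal T$ is injective and maps $N_U$ into itself, we obtain $2\operatorname{vol}(N_U)\le\operatorname{vol}(N_U)<\infty$. This proves the claim.

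Countably many such neighborhoods cover all the limits in question. A sequence in $\Omega$ that converges to one of them enters one of the corresponding null sets $N_U$ after finitely many steps. Its starting point therefore lies in a fixed null set.
\end{proof}

\section{A Lower Bound on the Dimension}\label{sec:lower}

The following result shows that the factor $1+\varepsilon$ in Theorem~\ref{thm:main} cannot be replaced by $1$, and that $k$ has to grow at least like a power of $1/\varepsilon$. The antipodal configuration in its first step is adapted from a Max-Cut example of O'Carroll, Srinivas and Vijayaraghavan \cite{OSV}.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0$ such that, for every $k\ge2$, there are an instance of \eqref{eq:prob} with unit weights, $n=4k(k+1)$ and $\Delta\le k^{c_0}$, and a local minimizer $X\in(\R^k)^n$ with $\varphi(X)>(1+k^{-c_0})\varphi_1^*$.
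\end{proposition}

\begin{proof}
\emph{Step 1: A problem on spheres.} Let $z=(z_1,\dots,z_m)$ list the $m:=k(k+1)$ unit vectors $e_\mu,e_\mu'\in\R^k$ $(1\le\mu\le k)$ and $f_{\mu\nu}^\pm\in\R^k$ $(1\le\mu<\nu\le k)$. With $v_\mu:=e_\mu+e_\mu'$, $v:=\sum_\mu v_\mu$ and $V^2:=\sum_\mu\|v_\mu\|^2$, define
\begin{align*}
 G(z)&:=\frac{\|v\|^2}{k-1/2}-V^2+\frac1{k^2}\sum_{\mu<\nu}\Big(\ip{f^+_{\mu\nu}}{e_\mu+e_\nu}+\ip{f^-_{\mu\nu}}{e_\mu-e_\nu}-2\sqrt2\Big),\\
 \psi(z)&:=V^2+\sum_{\mu\ne\nu}\ip{e_\mu}{e_\nu}^2 .
\end{align*}
Orthonormal vectors $e_\mu=-e_\mu'$ and optimal vectors $f_{\mu\nu}^\pm$ give a point $z^0$ with $\psi(z^0)=G(z^0)=0$. Taking all $m$ vectors equal gives a point $z^1$ with $G(z^1)\ge1$. We claim that
\begin{equation}\label{eq:barrier}
 G(z)\le-\frac{\psi(z)}{8k^2}\qquad\text{if}\quad\psi(z)\le\psi_0:=\frac1{144k}.
\end{equation}
Let $\Pi_\mu$ be the orthogonal projector onto $e_\mu^\perp$. Since $\ip{e_\mu}{v_\mu}=\|v_\mu\|^2/2$, we have
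\[
 \|v\|^2=\sum_\mu\ip{\Pi_\mu v}{v_\mu}+\frac12\sum_\mu\ip v{e_\mu}\|v_\mu\|^2 .
\]
The Gram matrix of the $e_\mu$ is within $\sqrt\psi$ of the identity, so $\sum_\mu\|\Pi_\mu v\|^2\le(k-1+\sqrt\psi)\|v\|^2$. It follows that
\[
 \|v\|^2\le\Big(\sqrt{k-1+\sqrt\psi}+\tfrac12\sqrt\psi\Big)^2V^2\le\big(k-\tfrac34\big)V^2 .
\]
Together with $\|e_\mu+e_\nu\|+\|e_\mu-e_\nu\|\le2\sqrt2\,(1-\ip{e_\mu}{e_\nu}^2/8)$, this proves \eqref{eq:barrier}.

Since all $z_i$ are unit vectors, we can write $G(z)=\sum_{i,j}Q_{ij}\ip{z_i}{z_j}-c$ with a positive semidefinite matrix $Q$ whose entries are bounded by a power of $k$. The function $\tilde G(z,z'):=\sum_{i,j}Q_{ij}\ip{z_i}{z_j'}-c$ satisfies $\tilde G(z,z')\le\frac12(G(z)+G(z'))$, with equality for $z=z'$.

\emph{Step 2: The dissimilarities.} Let $R\ge2$. Denote by $\mathcal M$ the set of configurations of the $n=4m$ labeled points $\pm z_i$ and $\pm Rz_i'$, where $z,z'$ range over all tuples of unit vectors. We regard $\tilde G$ and $\Psi:=\psi(z)+\psi(z')$ as functions on $\mathcal M$. Let $\delta^0$ equal $n$ on each pair of labels $\pm z_i$, equal $nR$ on each pair $\pm Rz_i'$, and vanish otherwise. Completing the square for each of these pairs gives
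\[
 n\sum_i\|x_i\|^2-2\sum_{i<j}\delta_{ij}^0a_{ij}=\mathrm{const}+n\dist(X,\mathcal M)^2 .
\]
Define $\delta^1$ by placing $|Q_{ij}|$ on the pair of labels $-\operatorname{sign}(Q_{ij})z_i$ and $Rz_j'$ whenever $Q_{ij}\ne0$, and then adding $R^{-2}$ on all pairs. Below, $O^*(1/R)$ denotes a quantity bounded by a fixed power of $k$ divided by $R$. Since $\|Rz_j'\pm z_i\|=R\pm\ip{z_i}{z_j'}+O(1/R)$, we have
\[
 \sum_{i<j}\delta_{ij}^1a_{ij}=\mathrm{const}+\tilde G(\pi(X))+O^*(1/R)\qquad\text{if }\dist(X,\mathcal M)\le1/R,
\]
where $\pi$ is the projection onto $\mathcal M$, which is continuous in this region. Choose $R$ as a fixed power of $k$ so large that the error term is at most $\eta:=\psi_0/(64k^2)$. Let $\delta:=\delta^0+R^{-2}\delta^1$. Then $\Phi(X):=\varphi(X)+\|\sum_ix_i\|^2$ satisfies, in the same region and with a constant $c'$,
\begin{equation}\label{eq:Phi}
 \big|\Phi(X)-c'-n\dist(X,\mathcal M)^2+2R^{-2}\tilde G(\pi(X))\big|\le2R^{-2}\eta .
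\end{equation}

\emph{Step 3: The local minimizer.} Consider the compact set
\[
 \mathcal N:=\{X\mid\dist(X,\mathcal M)\le1/R,\ \Psi(\pi(X))\le\psi_0\}.
\]
On $\mathcal N$ we have $\tilde G\circ\pi\le-(\Psi\circ\pi)/(16k^2)$ by \eqref{eq:barrier}. Thus \eqref{eq:Phi} gives $\Phi\ge c'+6R^{-2}\eta$ on the boundary of $\mathcal N$, whereas $\Phi\le c'+2R^{-2}\eta$ at the configuration belonging to $(z^0,z^0)$. Hence $\Phi$ has a local minimizer $X\in\mathcal N$. By the translation invariance of $\varphi$, it is centered and is a local minimizer of $\varphi$. Moreover, $\varphi(X)=\Phi(X)\ge c'-2R^{-2}\eta$.

The configuration belonging to $(z^1,z^1)$ is centered and collinear, so \eqref{eq:Phi} gives $\varphi_1^*\le c'-2R^{-2}(1-\eta)$. Therefore $\varphi(X)-\varphi_1^*\ge R^{-2}$. Finally, $\min\delta_{ij}\ge R^{-4}$, while $\max\delta_{ij}$ and $\varphi_1^*\le\sum\delta_{ij}^2$ are bounded by powers of $k$. This completes the proof.
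\end{proof}

\section{Final Remarks}\label{sec:final}

For Kruskal's and Sammon's stress, a polylogarithmic number of dimensions turns the stationarity results for descent methods into a guarantee of global quality, and this holds for arbitrary positive dissimilarities. The guarantee compares a configuration in $\R^k$ with the optimum in $\R^\ell$. It makes no claim about local minimizers in dimension $\ell$ itself. We have not optimized the constant or the exponents in \eqref{eq:dim}, and Theorem~\ref{thm:alg} gives no bound on the number of iterations.

It remains open whether the logarithmic factor can be removed from Theorem~\ref{thm:main} for general dissimilarities. Another question concerns the weights $\delta_{ij}^{-p}$ with $p>1$. The restriction $p\le1$ is essential in our proof of Lemma~\ref{lem:part}(c), and beyond Sammon's exponent we only obtain a dimension that grows polynomially in $\Delta$.

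\end{document}
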